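# The Exact Number of Counters for Range Counting over Long Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the memory that a deterministic one-pass algorithm needs to count the points in every range of a fixed finite range space with error $\varepsilon n$, as the stream length $n$ grows. For all but finitely many $\varepsilon>0$, the answer is $\kappa\log n+O(\log\log n)$ bits, where $\kappa$ is an integer given by a geometric formula. It is the least number of directions of strict convexity that a function needs in order to approximate the support function of the range space from above. Restricted to convex functions, the same formula gives the number of counters in a mergeable summary. For axis-parallel boxes in a fixed dimension $d\ge2$, with $\varepsilon$ small and a grid of side at least $\varepsilon^{-2}$, the streaming formula gives $\Theta(\frac1\varepsilon\log^d\frac1\varepsilon)$ counters. The bounds concern space only. The algorithm knows $n$ and its position in the stream, and the lower-order terms depend on $\varepsilon$ and on the range space.

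## 1 Introduction

Most deterministic summaries of a point stream consist of a combinatorial structure and a collection of counters. On a long stream the counters dominate the space, since each one takes $\log n$ bits. The adaptive spatial partitioning (ASP) of Hershberger, Shrivastava, Suri, and Tóth [12] is a typical example. On a $d$-dimensional grid of side $R$, it finds hot spots with $O(\frac1\varepsilon\log R)$ counters and answers box queries with $O(\frac1\varepsilon\log^{2d-1}R)$ counters.

How many counters does a given family of ranges require? We answer this question for every finite range space, with no loss of constant factors in either the space or the error.

Assign weights to the ranges and their negations, and let $\varphi$ be the largest total weight that a single point can collect. Call a function of the weights *$k$-concave* if it is nowhere strictly convex in more than $k$ independent directions. Let $e_k$ measure how closely a $k$-concave function can approximate $\varphi$ from above. (Section 2.1 gives precise definitions.) We prove that $k\log n+O(\log\log n)$ bits suffice when $\varepsilon>e_k$, and that $(k+1)\log n-O(1)$ bits are necessary when $\varepsilon<e_k$.

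Throughout, algorithms are deterministic, make one pass, and see only insertions. They are read-once branching programs: the length $n$, the current position, and all computation are free. The space is the binary logarithm of the largest number of states at any one time. The range space and $\varepsilon$ are fixed while $n$ grows, and the constants in the lower-order terms can be very large.

### 1.1 Sample Applications

**Hot spots and ranks.** The formula recovers the exact optimality of the Misra–Gries algorithm on large universes. It also shows that $\lfloor\frac1{2\varepsilon}\rfloor$ counters suffice for rank queries on long streams.

**Range queries.** For boxes in a fixed dimension $d\ge2$, small $\varepsilon$, and $R\ge\varepsilon^{-2}$, the number of counters is $\Theta(\frac1\varepsilon\log^d\frac1\varepsilon)$. This exceeds the number of points in an optimal $\varepsilon$-approximation, which is $O(\frac1\varepsilon\log^{d-1/2}\frac1\varepsilon)$ [14].

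**Merging.** ASP structures built over separate streams can be combined. For summaries that support arbitrary merging, we show that the approximating function must also be convex, and that nothing more is needed.

### 1.2 Related Previous Work

Misra and Gries [13] estimate item frequencies with $O(1/\varepsilon)$ counters, and Gupta, Singhal, and Wu [9] estimate ranks with $O(1/\varepsilon)$ words. Wang [18] proved matching lower bounds. His paper is the closest to our lower bound, and we borrow its device of labeling each state with the extreme counts of the streams that reach it.

Bagchi et al. [2] and Suri, Tóth, and Zhou [15] maintain $\varepsilon$-approximations of multidimensional streams. Wei and Yi [19] determined the *offline* space for planar rectangles. Combining [9] with dyadic decomposition gives $O(\frac1\varepsilon\log^{2d-2}R)$ words for boxes. We know of no published lower bound on the coefficient of $\log n$ for boxes beyond $\Omega(1/\varepsilon)$.

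Functions with a bounded number of positive Hessian eigenvalues belong to the Dirichlet duality theory of Harvey and Lawson [11]. Blanc and Rossi [5] describe the corresponding envelopes by games. Our algorithm uses feedback in the manner of Blackwell's approachability [4].

Our lower bound for boxes uses Riesz products, following Halász [10] and Temlyakov [16]. Their amplitude in higher dimensions, and the idea of controlling their nonlinear part in mean square, appear in Wengiel's work on Tusnády's problem [20]. See also the sharp small ball estimates in [3].

## 2 The Number of Counters

### 2.1 Definitions and Main Theorem

Let $X$ be a finite universe and $Q$ a finite family of ranges. Let $\bar Q$ consist of the $m=2|Q|$ *signed ranges* $\pm q$. A point $x$ defines a vector $a_x\in[-1,1]^{\bar Q}$ by $a_x(\pm q)=\pm\mathbf 1[x\in q]$. Inequalities between vectors are coordinatewise, $\mathbf 1$ is the all-ones vector, and $|\cdot|$ is the Euclidean norm.

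Let $\Delta$ be the simplex of probability vectors on $\bar Q$, and put
$$\varphi(\omega)=\max_{x\in X}\langle\omega,a_x\rangle .$$
Call $\omega\in\Delta$ *balanced* if $\omega(+q)=\omega(-q)$ for all $q$. In that case $\varphi(\omega)=0$. We identify an affine function $\ell$ on $\Delta$ with the vector satisfying $\ell(\omega)=\langle\omega,\ell\rangle$. A *ball* is a closed Euclidean ball, of any positive dimension, that lies in the relative interior of a face of $\Delta$.

A lower semicontinuous function $g:\Delta\to\mathbb R$ is **$k$-concave** if the following holds for every $(k+1)$-dimensional ball and every affine $\ell$: if $g\ge\ell$ on the boundary sphere, then $g\ge\ell$ at the center. Define
$$e_k=\inf_{\substack{g\ge\varphi\\ g\ k\text{-concave}}}\ \ \sup_{\omega\text{ balanced}} g(\omega).$$
Then $e_0\ge e_1\ge\cdots$, and $e_k=0$ for $k\ge m-1$. Let $S(\varepsilon,n)$ be the least space of an algorithm that reads $n$ points and estimates the count of every range within $\varepsilon n$.

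**Theorem 2.1.** *Fix a finite range space, $\varepsilon>0$, and $k\ge0$.*

1. *If $\varepsilon>e_k$, then $S(\varepsilon,n)\le k\log n+O(\log\log n)$.*
2. *If $\varepsilon<e_k$, then $S(\varepsilon,n)\ge(k+1)\log n-O(1)$.*

*Hence, unless $\varepsilon$ equals some $e_k$, we have $S(\varepsilon,n)=\kappa\log n+O(\log\log n)$ with $\kappa=\min\{k:e_k<\varepsilon\}$.*

The *index* of a symmetric matrix is its number of positive eigenvalues.

**Lemma 2.2.** *(a) Let $g$ be $k$-concave, let $\iota$ be an affine map from a neighborhood of $0\in\mathbb R^j$ into $\Delta$, and let $\psi$ be $C^2$. If $g\circ\iota-\psi$ has a local minimum at $0$, then the Hessian of $\psi$ at $0$ has index at most $k$.*

*(b) A continuous function that is $C^2$ on each open face, with Hessian of index at most $k$, is $k$-concave. So is a minimum of finitely many $k$-concave functions.*

*Proof.* (a) Suppose the Hessian is positive definite on a subspace of dimension $k+1$. Then $g\circ\iota\ge\ell+c|\cdot|^2$ near $0$ in this subspace, where $c>0$ and $\ell$ is affine with $\ell(0)=g(\iota(0))$. This forces $\iota$ to be injective there. The definition then fails for a small ball around $\iota(0)$ in the image.

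(b) Suppose the definition fails for some ball and some $\ell$. For small $\eta>0$, the function $g-\ell-\eta|\cdot|^2$ attains its minimum over the ball in the interior, where the index of $g$ must exceed $k$. For a minimum of functions, apply the definition to the one that is smallest at the center. □

### 2.2 Maintaining the Summary

A *scheme* is a family of algorithms, one for each stream length $T$, with space $k\log T+O(\log\log(T+4))$. Each must output a vector $h\in[-T,T]^{\bar Q}$ with $h\ge\sum_t a_{x_t}$. Let $f(\omega)$ be the infimum of the numbers $\theta$ for which some scheme always has $\langle\omega,h\rangle\le\theta T$. Clearly $\varphi\le f\le1$. Since the outputs are bounded, $f$ is Lipschitz.

The next lemma builds a new scheme from old ones. It stores $k$ directions in counters. In the remaining directions it keeps only a few leading bits, and uses them to decide which old scheme to run next.

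**Lemma 2.3.** *Let $F$ be a face of $\Delta$. If $\dim F\le k$, then $f=\varphi$ on $F$. Otherwise, consider a ball of dimension $\dim F-k$ in the relative interior of $F$, with center $\omega$. If $\ell$ is affine and $f\le\ell$ on the boundary sphere, then $f(\omega)\le\ell(\omega)$.*

*Proof.* We start with the second claim. The new scheme outputs $T$ in every coordinate outside $F$, so we work only with the coordinates of $F$. Decompose their space orthogonally as $W\oplus V\oplus\mathbb R\mathbf 1$, where $W$ is parallel to the ball and $\dim V=k$. Let $\delta$ be the radius. Since $\varphi\le f$ and $\varphi$ is convex, $\varphi\le\ell$ on the whole ball.

Fix a small $\eta>0$. Except in the space bound, implied constants do not depend on $\eta$. Choose a finite $\eta$-net of the sphere. For each net point $\omega''$, choose a scheme that guarantees $\theta=\ell(\omega'')+\eta$. For a vector $D$ with components $D_W$ and $D_V$, put
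$$r=\sqrt{|D_W|^2+\eta^{-2}},\qquad \Pi(D)=\langle\omega,D\rangle+\delta r .$$
We read the stream in rounds. Between rounds, after $t$ points, we hold a vector $D$ such that
$$D+t\ell\ \ge\ \sum_{i\le t}a_{x_i},\qquad \Pi(D)=\Pi(0)+C\eta t, \tag{1}$$
where $C$ is a sufficiently large constant. Initially $D=0$.

**Round lengths.** The length $b$ of a round is a power of two, initially $1$. After a round, halve $b$ if $b>\eta r$. Double it if $2b\le\eta r$ and $2b$ divides $t$. Thus $b$ always divides the starting time of its round. A round will change $r$ by $O(b)$, and divisibility delays a doubling by at most one round. Therefore $b\le\eta r\le3b$ at the start of every round.

**One round.** The gradient $\omega'=\omega+\delta D_W/r$ of $\Pi$ lies in the ball. If $r\le\eta^{-2}$, let $h$ be the exact sum of the next $b\le1/\eta$ vectors $a_x$. Otherwise $\omega'$ is within $O(\eta)$ of a net point, and we obtain $h$ by running that point's scheme on the next $b$ points. In both cases $E=h-b\ell$ satisfies $|E|=O(b)$ and $\langle\omega',E\rangle\le O(\eta b)$. Hence
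$$\Pi(D+E)\le\Pi(D)+\langle\omega',E\rangle+\frac{\delta|E|^2}{2r}\le\Pi(D)+O(\eta b).$$

Round the coordinates of $D+E$, in fixed orthonormal bases of $W$ and $V$, to multiples of $\eta b$. Then add $\sqrt m\,\eta b\,\mathbf 1$. The result dominates $D+E$, and $\Pi$ has still grown by only $O(\eta b)$. Since $\Pi(D+\alpha\mathbf 1)=\Pi(D)+\alpha$, adding a further nonnegative multiple of $\mathbf 1$ restores (1).

The last round may be shorter and needs no rounding. We output $D+T\ell$, with each coordinate capped at $T$. Since $\langle\omega,D\rangle\le\Pi(D)-\Pi(0)\le C\eta T$, this guarantees $\theta=\ell(\omega)+C\eta$.

**Space.** The exponent of $b$ takes $O(\log\log(T+4))$ bits. Together with the current position, it determines when the round began. The coordinates of $D_W$ and $D_V$ are multiples of $\eta b/2$. Since $|D_W|\le3b/\eta$, storing $D_W$ takes $O(1)$ bits. Since $|D_V|=O(T)$, storing $D_V$ takes $k\log(T/b)+O(1)$ bits. The component along $\mathbf 1$ is determined by (1).

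The current round uses $k\log b+O(\log\log(T+4))$ bits, so the total is within the bound for a scheme. Letting $\eta\to0$ proves the second claim. For the first claim, use the same construction with $W=\{0\}$ and $\ell=\varphi(\omega)\mathbf 1$. Then $\dim V\le k$ and every round is exact. □

We use the following consequence of the theorem on sums [7, Lemma 3.1 and Theorem 3.2]. Let $u$ be upper semicontinuous and $v$ lower semicontinuous on a compact convex body. Suppose $u-v$ attains its maximum only in the interior. Then there are symmetric matrices $Y_1\preceq Y_2$ such that $Y_1$ is a limit of Hessians of $C^2$ functions touching $u$ from above at interior points, and $Y_2$ is such a limit for functions touching $v$ from below.

**Lemma 2.4.** *If $g\ge\varphi$ is $k$-concave, then $f\le g$.*

*Proof.* We use induction on the dimension of a face $F$. Lemma 2.3 covers $\dim F\le k$. Suppose $\dim F>k$, that $f\le g$ on the boundary of $F$, and that $f>g$ somewhere in $F$. For small $\eta>0$, the cited result applies to $u=f+\eta|\cdot|^2$ and $v=g$. By Lemma 2.2(a), $Y_2$ has index at most $k$, and hence so does $Y_1$.

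Thus $Y_1-2\eta I$ is negative definite on a subspace of codimension $k$. The same is then true of the Hessian of some function touching $f$ from above at an interior point $\omega$. On a small sphere around $\omega$ in this subspace, $f$ is bounded above by an affine function whose value at $\omega$ is less than $f(\omega)$. This contradicts Lemma 2.3. □

*Proof of Theorem 2.1(1).* By Lemma 2.4, there is an $\eta>0$ such that $f<\varepsilon-3\eta$ at every balanced point. Split the stream into a constant number $P$ of phases of length $T=\lfloor n/P\rfloor$, ignoring fewer than $P$ points.

In each phase we choose a distribution $\pi$ on $Q$ and run a scheme for the balanced point $\omega(\pm q)=\pi(q)/2$. We round its output $h$ up to multiples of $\eta T$ and store it in $O(1)$ bits. The count of $q$ in this phase lies in $[-h(-q),h(+q)]$. The half-length of this interval is $O(T)$, and its mean under $\pi$ is at most $(\varepsilon-2\eta)T$.

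Choose $\pi$ by multiplicative weights, with the half-lengths as gains. The total gain of any $q$ then exceeds the sum of the means by $O(T\sqrt{P\ln m})$ [8]. For large $P$ this is at most $\eta n$. The sum of the midpoints therefore has error at most $\varepsilon n$ for large $n$. □

### 2.3 The Lower Bound

Up to and including Lemma 2.5, the vectors $a_x$ may be any finite family in $[-1,1]^{\bar Q}$.

A *labeled program* of depth $T$ is a layered graph in which all nodes are reachable from one start node. Every node $v$ in a layer $t(v)<T$ has a successor $vx$ in the next layer for each $x$. The nodes carry labels with $h(\text{start})=0$ and $h(vx)\ge h(v)+a_x$. The *size* of the program is its number of nodes.

A rate $\theta$ is *forced* at $\omega$ if, for some $c>0$, every labeled program of any depth $T$ and size at most $cT^{k+2}$ has a final node with $\langle\omega,h(v)\rangle\ge\theta T$. Let $g_k(\omega)$ be the supremum of the forced rates.

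**Lemma 2.5.** *The function $g_k$ is $k$-concave, and $g_k\ge\varphi$.*

*Proof.* Repeating one point shows that $g_k\ge\varphi$. A path with labels $t\mathbf 1$ shows that $g_k\le1$. Final labels are at least $-T\mathbf 1$, so $\omega'\ge(1-\eta)\omega$ implies $g_k(\omega')\ge(1-\eta)g_k(\omega)-\eta$. Hence $g_k$ is lower semicontinuous.

Let $\mathcal B$ be a ball with center $\omega$ and radius $\delta$, parallel to a subspace $V$ of dimension $k+1$. Suppose $g_k\ge\ell$ on its boundary. We work only with the coordinates of the open face that contains $\mathcal B$. Fix a small $\eta>0$ and a finite $\eta$-net of the boundary sphere. Consider a program of size at most $cT^{k+2}$, where $c$ is sufficiently small in terms of these choices. Put $D(v)=h(v)-t(v)\ell$, and let $z(v)$ be its projection on $V$. We choose a target in $V$ that has few nodes near it, and steer $z$ toward that target.

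**The target.** For $z^*\in V$, call an integer time $t$ *crowded* if, for some $r\ge1$, more than $\sqrt c\,r^{k+2}$ nodes satisfy $|t(v)-t|\le r$ and $|z(v)-z^*|\le r$. Apply the Hardy–Littlewood maximal inequality to the counting measure of the points $(t(v),z(v))\in\mathbb R^{k+2}$. It shows that the number of crowded times, integrated over $z^*$, is $O(\sqrt c\,T^{k+2})$. So some $z^*$ with $|z^*|\le\eta T$ has at most $\eta T$ crowded times. Fix it, and define
$$\Pi(v)=\min_{\omega'\in\mathcal B}\langle\omega',D(v)-z^*\rangle=\langle\omega,D(v)-z^*\rangle-\delta|z(v)-z^*| .$$

An edge decreases each coordinate of $D$, and hence also $\Pi$, by at most $K=1+\|\ell\|_\infty$. The coordinates of points of $\mathcal B$ are bounded away from zero. So there is a constant $M$, independent of $\eta$, such that for all $b>0$,
$$E\ge-Kb\mathbf 1\ \text{ and }\ |E|>Mb\quad\Longrightarrow\quad\langle\omega',E\rangle\ge0\ \text{ for all }\omega'\in\mathcal B. \tag{2}$$
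We assume $\eta\le1/M$.

**The walk.** We build a path from the start node. At a crowded time, and after time $(1-\eta)T$, we take any edge. These steps decrease $\Pi$ by $O(\eta T)$ in total.

At any other node $v$, let $r=\min(|z(v)-z^*|,T)$ and $b=\lfloor\eta r\rfloor$. The time is not crowded and the program is nonempty, so $r\ge c^{-1/(2k+4)}$. In particular $b\ge\eta r/2$. Consider the nodes $v'$ reachable from $v$ in at most $b$ steps, and write $E=D(v')-D(v)$.

If some $v'$ has $|E|>Mb$, we move to it. By (2), $\Pi$ does not decrease.

Otherwise $z(v')$ is always within $r$ of $z(v)$. The number of nodes $v'$ is then at most
$$\sqrt c\,(2r)^{k+2}\le\sqrt c\,(4/\eta)^{k+2}\,b^{k+2}.$$
For $r<T$ this holds because the time is not crowded, and for $r=T$ it follows from the size bound. With labels $h(v')-h(v)$, these nodes form a labeled program of depth $b$.

Let $\omega'=\omega-\delta\frac{z(v)-z^*}{|z(v)-z^*|}$, and let $\omega''$ be the nearest net point. The rate $\ell(\omega'')-\eta$ is forced at $\omega''$. The net is finite and $c$ is small, so some $v'$ at depth $b$ has $\langle\omega'',E\rangle\ge-\eta b$. We move to it, and obtain
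$$\Pi(v')-\Pi(v)\ge\langle\omega',E\rangle-\frac{\delta|E|^2}{2r}\ge-O(\eta b).$$

Initially $\Pi\ge-\eta T$. The path therefore ends at a node with $\langle\omega,D(v)\rangle\ge-O(\eta T)$, so the rate $\ell(\omega)-O(\eta)$ is forced at $\omega$. Now let $\eta\to0$. □

*Proof of Theorem 2.1(2).* Given an algorithm with space $S$, label each reachable state at each time by the coordinatewise maximum of $\sum_i a_{x_i}$ over the streams that reach it. This is a labeled program of size at most $(n+1)2^S$.

At a final node, correctness gives $h(+q)+h(-q)\le2\varepsilon n$ for every $q$. Hence $\langle\omega,h\rangle\le\varepsilon n$ for every balanced $\omega$. If $\varepsilon<e_k$, Lemma 2.5 provides a balanced $\omega$ at which a rate above $\varepsilon$ is forced. Therefore $(n+1)2^S>cn^{k+2}$. □

The final labels in this proof exceed the true sums by at most $2\varepsilon n$ in each coordinate. Applying this to the algorithms of part (1), whose programs have size $n^{k+1+o(1)}$, gives
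$$\varphi\le g_k\le\varphi+2e_k\quad\text{on all of }\Delta. \tag{3}$$

## 3 Applications

### 3.1 Hot Spots and Ranks

**Hot spots.** Let the ranges be the singletons of a universe of size $U>k$. Consider the face of $\Delta$ spanned by the positive ranges. By Lemma 2.2(a), $g_k-\eta|\cdot|^2$ attains its minimum on this face at a point with at most $k+1$ nonzero coordinates. There $\varphi\ge\frac1{k+1}$. Letting $\eta\to0$, we get $g_k\ge\frac1{k+1}$ on the whole face.

At the center of the face $\varphi=1/U$, so (3) gives $e_k\ge\frac12(\frac1{k+1}-\frac1U)$. The Misra–Gries algorithm with $k$ counters achieves $\varepsilon=\frac1{2(k+1)}$, so it is exactly optimal as $U\to\infty$. This threshold also follows from [18, Corollary 4.8].

**Ranks.** Choose $k$ cut points on the line. Round each positive threshold up, and each negative threshold down, to a cut point or an end of the universe. The support function of the rounded ranges dominates $\varphi$. It is a maximum of $k+1$ linear functions, so it is affine along some diameter of every $(k+1)$-dimensional ball. Hence it is $k$-concave.

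Take the minimum over all choices of cuts. For any $\omega$, some choice leaves weight at most $\frac1{k+1}$ strictly inside each gap. If $\omega$ is balanced, a point collects at most half of the weight in its gap. Thus $e_k\le\frac1{2(k+1)}$.

### 3.2 Multidimensional Range Counting

**Theorem 3.1.** *Fix $d\ge2$. Let $\varepsilon$ be sufficiently small, and consider axis-parallel boxes in $\{0,\dots,R-1\}^d$ with $R\ge\varepsilon^{-2}$. For all $n\ge n_0(d,\varepsilon,R)$,*
$$S(\varepsilon,n)=\Theta\Big(\frac1\varepsilon\log^d\frac1\varepsilon\cdot\log n\Big),$$
*with constants that depend only on $d$.*

By inclusion-exclusion, it suffices to treat the *grounded* ranges $\{x:x<y\}$. In this subsection, implied constants depend only on $d$.

*Proof of the upper bound.*

**A small grid.** Suppose first that each axis has at most $2^s$ values. Let $A$ be the incidence matrix of signed ranges and points. For $\omega\in\Delta$ and a distribution $p$ on points, we bound the singular values of the weighted matrix $\big(\sqrt{\omega(q)}\,A(q,x)\sqrt{p(x)}\big)$. We use the range tree decomposition of [12].

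There are $t=(s+1)^{d-1}$ shapes of dyadic cells in the first $d-1$ coordinates. For each shape, sort the pairs (cell, last coordinate) lexicographically. A grounded range is a disjoint union of at most one interval from each of these orders. Cut each order greedily into at most $3r$ runs, each of which is a single pair or has $p$-mass at most $1/r$. Shrink every interval to the union of the runs it contains.

The shrunken ranges form a matrix of rank at most $3rt$. Each range loses mass at most $2t/r$, so the weighted remainder has squared Frobenius norm at most $2t/r$. Hence at most $k=4rt$ singular values exceed $\sigma=\sqrt2/r$.

Let $H$ denote entropy in natural units, and put
$$g(\omega)=\sigma\ln\sum_xe^{\langle\omega,a_x\rangle/\sigma}+\sigma H(\omega).$$
Then $\varphi\le g\le\varphi+O(\sigma s)$. On an open face, the second derivative of $g$ in direction $u$ is
$$\frac1\sigma\operatorname{Var}_{x\sim p}\langle u,a_x\rangle-\sigma\sum_q\frac{u(q)^2}{\omega(q)},\qquad\text{where } p(x)\propto e^{\langle\omega,a_x\rangle/\sigma}.$$
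By the singular value bound, this form has index at most $k$.

**An arbitrary grid.** Cut each axis into at most $1/\varepsilon+1$ slabs. Round the corners of positive ranges up to cuts, and those of negative ranges down. This maps $\Delta$ linearly into the simplex of a small grid with $s=O(\log\frac1\varepsilon)$. Compose this map with $g$, taking $r=\lceil s/\varepsilon\rceil$. The composition dominates $\varphi$ and is $k$-concave by Lemma 2.2(b). The same holds for the minimum over all choices of cuts.

Given $\omega$, choose the cuts so that the corners strictly inside any slab have total weight at most $\varepsilon$. Rounding then increases each $\langle\omega,a_x\rangle$ by at most $d\varepsilon$. Thus $e_k=O(\varepsilon)$ for $k=O(\frac1\varepsilon\log^d\frac1\varepsilon)$. Rescale $\varepsilon$ and apply Theorem 2.1. □

*Proof of the lower bound.* Let $s$ be large, and use the grid $\Omega$ of side $2^{s+2}$. A dyadic box has *level* $j$ if it occupies a $2^{-j}$ fraction of $\Omega$. There are $N=t2^s$ boxes of level $s$, where now $t=\binom{s+d-1}{d-1}$. We show that $e_k\ge c\,s2^{-s}$ for $k=\lfloor N/20\rfloor$ and a constant $c>0$. The theorem follows on taking $2^s=\Theta(\frac1\varepsilon\log\frac1\varepsilon)$.

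**Test functions.** For functions $p,q$ on $\Omega$ and independent uniform $x,y\in\Omega$, put
$$p(C)=\mathbb E\,p(x)\mathbf 1[x\in C],\qquad\Lambda(p,q)=\mathbb E\,p(x)q(y)\mathbf 1[x<y].$$
For a dyadic box $C$ with all sides at least $2$, let $C^-$ and $C^+$ be its lowest and highest orthants. Then $\Lambda(p,q)=\sum_Cp(C^-)q(C^+)$.

Call $C$ *coarse* if its level is below $s-d-5$, and *fine* otherwise. There are at most $N/32$ coarse boxes. Put $\|p\|^2=\sum_{C\text{ fine}}p(C)^2$. By Cauchy–Schwarz, the fine terms of $\Lambda(p,q)$ sum to at most $\|p\|\,\|q\|$ in absolute value.

For a box $B$ of level $s$, let $w_B$ and $\chi_B$ be the product functions supported on $B$ that take the values $(-1,1,1,-1)$ and $(-1,-1,1,1)$, respectively, on the quarters of each side. In one dimension, $x\mapsto\sum_{y>x}\chi_I(y)$ is a tent supported on $I$ and affine on each half. The function $w_I$ is orthogonal to affine functions, and its inner product with this tent is $|I|^2/8$.

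If $B\ne B'$, then some side of $B$ is disjoint from, or strictly inside, the corresponding side of $B'$. Therefore
$$\Lambda(w_B,\chi_{B'})=8^{-d}4^{-s}\,\mathbf 1[B=B']. \tag{4}$$
Only fine boxes contribute to (4), because $\chi_{B'}$ has mean zero on every box of level below $s$.

**Riesz products.** Let $\lambda^2=\beta s^{2-d}$ for a small constant $\beta>0$. For $\theta\in\{\pm1\}^N$, define the positive functions
$$p_\theta=\prod_B(1+\lambda\theta_Bw_B),\qquad q_\theta=\prod_B(1+\lambda\theta_B\chi_B).$$
Write $p_\theta=1+p'_\theta+p''_\theta$, where $p'_\theta$ is the part linear in $\theta$, and split $q_\theta$ in the same way. Put
$$Z(\theta)=\lambda\big(\|p'_\theta\|^2+\|q'_\theta\|^2\big)+\lambda^{-1}\big(\|p''_\theta\|^2+\|q''_\theta\|^2\big).$$
We claim that, for uniform $\theta$,
$$\mathbb E Z=O(\lambda^3t2^{-s}). \tag{5}$$

Suppose the smallest dyadic box containing $x$ and $x'$ has level $s+j$. Let $u$ be the number of level-$s$ boxes that contain both points. Then $u=0$ for $j<0$, and $u\le(j+1)^{d-1}$ otherwise. Since $j+1\le ds$, a small $\beta$ ensures $\lambda^2u\le(j+1)/2$ for $j\ge0$. By independence of the signs,
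$$|\mathbb E\,p'_\theta(x)p'_\theta(x')|\le\lambda^2u,\qquad|\mathbb E\,p''_\theta(x)p''_\theta(x')|\le e^{\lambda^2u}-1-\lambda^2u\le\lambda^4u^2e^{(j+1)/2}.$$
The same bounds hold for $q_\theta$. At most $(j+d+6)^d$ fine boxes contain both points. A random pair has a given value $j\ge0$ with probability at most $t(j+1)^{d-1}2^{-s-j}$. The sum over $j$ converges because $\sqrt e<2$, and (5) follows.

**An affine family of weights.** Call $\theta$ *good* if $p_\theta(\Omega)\le4$ and $q_\theta(\Omega)\le4$. Both quantities have mean $1$, so at least half of all $\theta$ are good. Let $\nu_0$ be uniform on the good vectors. For a distribution $\nu$ on the good vectors, write
$$p_\nu=\mathbb E_\nu p_\theta,\quad q_\nu=\mathbb E_\nu q_\theta,\quad\bar p=p_\nu-p_{\nu_0},\quad\bar q=q_\nu-q_{\nu_0},\quad\mu=\mathbb E_\nu\theta-\mathbb E_{\nu_0}\theta .$$
Let $\mathcal N$ be the polytope of those $\nu$ for which $\bar q(C^+)=0$ for all coarse $C$.

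Define $\omega_\nu\in\Delta$ as follows. The positive range with corner $y$ gets weight $q_\nu(y)/(8|\Omega|)$, and the negative one gets $q_{\nu_0}(y)/(8|\Omega|)$. The remaining weight goes to an empty range. Then $\varphi(\omega_{\nu_0})=0$. Also $\varphi(\omega_\nu)\ge0$, because the highest point of $\Omega$ lies in none of these ranges. Since $p_\nu(\Omega)\le4$, it follows that $32\varphi(\omega_\nu)\ge\Lambda(p_\nu,\bar q)$.

Put $\alpha=\lambda^28^{-d}4^{-s}$. For $\nu\in\mathcal N$, only fine boxes contribute to $\Lambda(\bar p,\bar q)$. The two linear parts contribute $\alpha|\mu|^2$ by (4). Bounding the other three terms by the Cauchy–Schwarz and Jensen inequalities gives
$$\Lambda(\bar p,\bar q)\ge\alpha|\mu|^2-2\mathbb E_\nu Z-2\mathbb E_{\nu_0}Z .$$
Now set
$$G(\nu)=\alpha^{-1}\big(32g_k(\omega_\nu)-\Lambda(p_{\nu_0},\bar q)+2\mathbb E_\nu Z+2\mathbb E_{\nu_0}Z\big).$$
Every term but the first is affine in $\nu$. The preceding inequalities, together with (3) and (5), give
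$$G(\nu)\ge|\mu|^2\ \text{ on }\mathcal N,\qquad G(\nu_0)\le64e_k/\alpha+O(\lambda N). \tag{6}$$

**An extremal distribution.** Let $\nu$ minimize $G(\nu)-\frac12|\mu|^2-\frac14H(\nu)$ over $\mathcal N$. Comparison with $\nu_0$ and (6) give
$$H(\nu)\ge(N-1)\ln2-4G(\nu_0). \tag{7}$$

Let $\Sigma$ be the covariance matrix of $\nu$. For small $u\in\mathbb R^N$, perturb $\nu$ by the density $1+\langle u,\theta-\mathbb E_\nu\theta\rangle$. The perturbation stays in $\mathcal N$ for $u$ in a subspace of codimension at most $N/32$. The Hessian of $\frac12|\mu|^2+\frac14H$ with respect to $u$ is $\Sigma^2-\Sigma/4$. By Lemma 2.2(a), at most $k+N/32\le N/10$ eigenvalues $\sigma_i$ of $\Sigma$ exceed $1/4$.

Add independent uniform noise from $[-1,1]^N$ to $\theta$, and compare the entropy with that of a Gaussian of the same covariance (see [6]). Since $\sum_i\sigma_i\le N$, we obtain, for large $N$,
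$$H(\nu)\le\frac12\sum_i\ln\Big(\frac{\pi e}2\Big(\sigma_i+\frac13\Big)\Big)\le(0.9\cdot0.457+0.1\cdot1.894+o(1))N\le0.61N .$$
Then (7) gives $G(\nu_0)\ge N/50$. For small $\beta$, (6) yields $64e_k\ge\alpha N/100$. Finally, $\alpha N=8^{-d}\lambda^2t2^{-s}=\Theta(s2^{-s})$. □

## 4 Extension to Mergeable Summaries

A *mergeable summary* [1] has a finite set $\mathcal S_n$ of states for every $n\ge1$, a map $X\to\mathcal S_1$, and merge maps $\mathcal S_i\times\mathcal S_j\to\mathcal S_{i+j}$. A state in $\mathcal S_n$ must estimate all counts within $\varepsilon n$, whatever sequence of merges produced it. We assume that all states are reachable. Define $e_k^*$ like $e_k$, with the infimum restricted to *convex* functions.

**Theorem 4.1.** *Fix a finite range space, $\varepsilon>0$, and $k\ge0$. If $\varepsilon>e_k^*$, some deterministic mergeable summary has $\log|\mathcal S_n|\le k\log n+O(1)$. If $\varepsilon<e_k^*$, every such summary has $\max_{i\le n}\log|\mathcal S_i|\ge(k+1)\log n-O(1)$, where the constant may depend on the summary.*

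*Proof.* **Lower bound.** Label each state $v$ by the coordinatewise maximum $h(v)$ of the sums that it can represent. Labels are superadditive under merging. Let $G(\omega)$ be the supremum of $\langle\omega,h(v)\rangle/n$ over all $n$ and all $v\in\mathcal S_n$. This function is convex and Lipschitz, dominates $\varphi$, and is at most $\varepsilon$ at balanced points.

If $\varepsilon<e_k^*$, then $G$ is not $k$-concave. So there are a $(k+1)$-dimensional ball with center $\omega$, an affine $\ell$, and an $\eta>0$ such that $G\ge\ell$ on the boundary and $G(\omega)<\ell(\omega)-\eta$.

By compactness, finitely many states attain $G$ within $\eta$ everywhere. By merging copies, we may assume that they all lie in one set $\mathcal S_b$. Treat them as letters with vectors $h(v)/b$. For this alphabet, Lemma 2.5 gives $g_k\ge G-\eta$, and hence $g_k(\omega)\ge\ell(\omega)-\eta>G(\omega)$.

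Merging $T$ letters one at a time defines a labeled program, with labels $h/b$, whose rate at $\omega$ is at most $G(\omega)$. Its size must therefore exceed $cT^{k+2}$. Take $T=\lfloor n/b\rfloor$.

**Upper bound.** Take a convex $k$-concave function $G\ge\varphi$ that is below $\varepsilon-6\eta$ at balanced points, for some $\eta>0$. Let $\omega_0$ be the center of $\Delta$, and replace $G(\omega)$ by $G((1-\eta)\omega+\eta\omega_0)+2\eta$. The new function still dominates $\varphi$ and is below $\varepsilon-4\eta$ at balanced points. It is defined on a neighborhood of $\Delta$ in the affine hull.

Let $\mathcal D=\{h:\langle\cdot,h\rangle\le G\text{ on }\Delta\}$. This set is convex and contains every $a_x$. Let $\Gamma\subset\mathcal D$ consist of the vectors that support $G$ at an interior point of $\Delta$.

We claim that $\Gamma$ has a $\rho$-net of size $O(\rho^{-k})$ for $0<\rho\le1$. For a small fixed $\tau>0$, let
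$$G_\tau(\omega)=\min_{\omega'}\big(G(\omega')+|\omega-\omega'|^2/2\tau\big).$$
On a fixed convex neighborhood $U$ of $\Delta$, this function is convex and has a Lipschitz gradient. Every slope of a member of $\Gamma$ occurs as its gradient within distance $O(\tau)$ of $\Delta$. A function touching $G_\tau$ from below touches $G$ from below after a translation. By Lemma 2.2(a), the Hessian of $G_\tau$ therefore has rank at most $k$ almost everywhere.

By the area formula, the image of $U$ under $\omega\mapsto\nabla G_\tau(\omega)+\rho\omega$ has volume $O(\rho^{m-1-k})$. This map is strongly monotone with constant $\rho$. So its image contains a ball of radius $\Theta(\rho)$ within distance $O(\rho)$ of each slope. Comparing volumes proves the claim, because supporting functions with slopes $\rho$ apart differ by $O(\rho)$ on $\Delta$.

Next, every $h\in\mathcal D$ satisfies $h\le h'+\rho\mathbf 1$ for some $h'\in\Gamma$. To see this, maximize $\langle\omega_0,h'\rangle$ over $h'\in\mathcal D$ with $h'\ge h-\rho\mathbf 1$. The added constraints are strictly feasible. By Lagrange duality [17], the optimum maximizes a strictly positive linear functional over all of $\mathcal D$, so it lies in $\Gamma$.

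Let $\mathcal S_n$ be an $(\eta/n)$-net of $\Gamma$. To merge, take the weighted average of the two states and replace it by a state that dominates it up to $(2\eta/n)\mathbf 1$. Encode single points in the same way. By induction, a state $h\in\mathcal S_n$ satisfies
$$\sum_ia_{x_i}\le nh+2\eta(2n-1)\mathbf 1 .$$
Since $h\in\mathcal D$, this confines each count to an interval of half-length at most $\varepsilon n$. □

## 5 Conclusion

For a fixed finite range space and all but finitely many error bounds, the space needed for deterministic range counting over long streams is a whole number of counters, up to lower-order terms. That number is the solution of an approximation problem that involves neither streams nor algorithms. Mergeability adds the single requirement of convexity.

Our results leave open the space at the critical errors $\varepsilon=e_k$, and the order of $e_k^*$ for boxes. They also give no useful bound on the update time, or on the stream length at which the leading term takes over.

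## References

[1] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi. Mergeable summaries. *ACM Trans. Database Syst.* **38** (4) (2013).

[2] A. Bagchi, A. Chaudhary, D. Eppstein, and M. T. Goodrich. Deterministic sampling and range counting in geometric data streams. arXiv:cs/0307027.

[3] D. Bilyk, S. Neumayer, and T. Ullrich. The small ball problem for the Brownian sheet: sharp bounds via entropy numbers in $L_\infty$. arXiv:2611.09495.

[4] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* **6** (1956), 1–8.

[5] P. Blanc and J. D. Rossi. Games for eigenvalues of the Hessian and concave/convex envelopes. *J. Math. Pures Appl.* **127** (2019), 192–215.

[6] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

[7] M. G. Crandall, H. Ishii, and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.* **27** (1992), 1–67.

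[8] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.* **55** (1997), 119–139.

[9] M. Gupta, M. Singhal, and H. Wu. Optimal quantile estimation: beyond the comparison model. arXiv:2404.03847.

[10] G. Halász. On Roth's method in the theory of irregularities of point distributions. In *Recent Progress in Analytic Number Theory*, vol. 2, Academic Press, 1981, pp. 79–94.

[11] F. R. Harvey and H. B. Lawson. Dirichlet duality and the nonlinear Dirichlet problem. *Comm. Pure Appl. Math.* **62** (2009), 396–443.

[12] J. Hershberger, N. Shrivastava, S. Suri, and Cs. D. Tóth. Adaptive spatial partitioning for multidimensional data streams. *Algorithmica* **46** (2006), 97–117.

[13] J. Misra and D. Gries. Finding repeated elements. *Sci. Comput. Programming* **2** (1982), 143–152.

[14] A. Nikolov. Tighter bounds for the discrepancy of boxes and polytopes. *Mathematika* **63** (2017), 1091–1113.

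[15] S. Suri, Cs. D. Tóth, and Y. Zhou. Range counting over multidimensional data streams. In *Proc. 20th ACM Symp. Comput. Geom.*, 2004, pp. 160–169.

[16] V. N. Temlyakov. Some inequalities for multivariate Haar polynomials. *East J. Approx.* **1** (1995), 61–72.

[17] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[18] Y. Wang. Tight streaming lower bounds for deterministic approximate counting. arXiv:2406.12149.

[19] Z. Wei and K. Yi. The space complexity of 2-dimensional approximate range counting. arXiv:1207.4382.

[20] N. Wengiel. Resolving Tusnády's problem. arXiv:2611.06998.
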